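# The Sample Complexity of Grid Coverage under Limited Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent uniform points cover a grid of $n$ subcubes after about $n\ln n$ draws. We ask how quickly, and how slowly, coverage can occur when the points are only $k$-wise independent. For a fixed failure probability and $n,k\to\infty$, the best such sampler needs $(1+o(1))\,n\min\{k/4,\ln n\}$ points. Coverage with probability one needs $(1+o(1))\,nk/2$ points, uniformly in $n$. We also find the leading term for the worst sampler, which gives a complete phase diagram on the scale $k\asymp\ln n$. The coupon-collector threshold is forced exactly when $k\ge(4-o(1))\ln n$. This is the independence needed to control the variance of the uncovered count, and twice the independence needed to control its mean.

## 1 Introduction

Random sampling is a standard way to certify that a Lipschitz inequality holds throughout a compact domain. One cuts $[0,1]^d$ into $n$ small subcubes and checks the inequality at $M$ random points. If every subcube contains a point, the check extends to the whole domain with a small error.

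One instance is the verification of the contractive drift condition of Qu, Blanchet and Glynn (2024). Lyu (2025) studies the resulting coverage problem through the number $Z$ of uncovered subcubes. Negative covariances give $\operatorname{Var}Z\le\mathbb EZ$, and Chebyshev's inequality shows that $M=O(n\ln(2n/\delta))$ independent points fail with probability at most $\delta$.

A proof by variances suggests that full independence may be unnecessary. Independence also has a cost: a random ordering of the subcubes has uniform marginals and covers the grid in $n$ steps. Between these extremes lie the $k$-wise independent samplers, which preserve the first $k$ moments of every sample average. This leads to our question. **How quickly can $k$-wise independent uniform points cover the grid, and how much independence forces the usual $n\ln n$ threshold?**

The probability of missing a single subcube does not settle this question. We construct samplers for which $\mathbb EZ$ has asymptotically its usual value, a positive power of $n$, while $Z=0$ with probability tending to one. In the construction, one shared random variable makes distant parts of the grid fail together.

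The paper makes three contributions.

- We construct exactly $k$-wise independent samplers that cover the grid with about $k/4$ points per subcube with high probability, or about $k/2$ points per subcube surely (Theorem 1).
- We prove matching lower bounds and determine the dependence on $\delta$. The leading constant is exact outside one intermediate range, where it is within a factor $4/3$ (Theorem 2).
- We determine the leading term for the worst sampler (Theorem 3), and deduce the phase diagram and the threshold for the variance estimate (Corollaries 1 and 2).

Section 2 discusses earlier work, Section 3 states the results, and Section 4 evaluates the formulas. Sections 5 and 6 discuss implications and open questions. All proofs are in the appendices.

## 2 Related Work

The threshold for independent samples is classical (Erdős and Rényi, 1961). The closest work is by Benjamini, Gurel-Gurevich and Peled (2012), henceforth BGP. They ask how much independence forces a sharp threshold, and answer this up to a constant factor for the Tribes function. Their Theorem 27 shows that surely hitting *one prescribed* subcube requires $M>nk/2$, and is possible with $M=O(nk\ln n)$ when $n$ is a prime power. We attain their lower bound asymptotically while hitting *all* subcubes.

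BGP also bound the probability of missing a prescribed subcube. Peled, Yadin and Yehudayoff (2011) prove a converse, which loses a factor exponential in $k$ in our main regime $k\asymp M/n$. Berend et al. (2024) give exact values in certain extreme ranges. Alon and Nussboim (2008) show that logarithmic independence preserves the density sufficient for random-graph connectivity, up to a constant factor. Recent work treats min-wise hashing (Chen et al., 2026) and star discrepancy (Suzuki, 2026) under limited independence. To our knowledge, the optimal coverage rates and the constant $4$ are new.

Several of our tools have precedents. The balanced bits in Lemma 3 are a biased version of a result of Boppana, Håstad, Lee and Viola (2019). BGP's Lemma 22 also doubles independence through shared randomness, by a different construction. The proof of Lemma 2 is in the spirit of the complex-analytic arguments of Polyanskiy, Suresh and Wu (2017) and Eskenazis and Ivanisvili (2020). In Lemma 4, the upper bound is BGP's Theorem 23, and the lower bound uses the weights of Selberg's lower-bound sieve (Selberg, 1991).

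## 3 Preliminaries and Main Results

### 3.1 Mathematical Foundations and Core Assumptions

Let $X_1,\dots,X_M\in[n]$ be the labels of the subcubes containing the sample points. Our $n$ is the quantity $\tilde C$ of Lyu (2025). Put
$$Y_i=\mathbf 1\{X_j\ne i\text{ for all }j\},\qquad Z=\sum_{i=1}^nY_i.$$
For $n,k\ge2$, a *$k$-sampler* is a law of $(X_1,\dots,X_M)$ with two properties:

1. Each $X_j$ is uniform on $[n]$.
2. Any $k$ or fewer of the $X_j$ are independent.

Placing each point independently and uniformly inside its subcube turns a $k$-sampler into $k$-wise independent uniform points of $[0,1]^d$. Nothing is therefore lost by working with labels.

Let $M_-(n,k,\delta)$ be the least $M$ for which *some* $k$-sampler has $\Pr(Z\ge1)\le\delta$. Let $M_+(n,k,\delta)$ be the least $M$ for which *every* $k$-sampler does. Both properties persist when $M$ increases, as one sees by appending independent samples or discarding samples.

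For $\mu\ge0$ and $\ell>0$, define the Poisson lower-tail rate
$$I(\mu,\ell)=\max_{0<v\le1}\{\mu(1-v)+\ell\ln v\}=\begin{cases}\mu-\ell-\ell\ln(\mu/\ell),&\mu\ge\ell,\\0,&\mu\le\ell.\end{cases}\tag{1}$$
It is convex and nondecreasing in $\mu$, and homogeneous of degree one in $(\mu,\ell)$. For $\mu\ge\ell$ and $\varepsilon>0$,
$$I(\mu,\ell)\ge(\sqrt\mu-\sqrt\ell)^2,\qquad I((1+\varepsilon)\mu,\ell)\ge I(\mu,\ell)+c_\varepsilon\mu,\tag{2}$$
where $c_\varepsilon=\varepsilon-\ln(1+\varepsilon)>0$. Finally, let $\Lambda_k(\delta)$ be the solution $\mu\ge k/4$ of
$$I(\mu,k/4)=\ln(1/\delta).$$

### 3.2 Main Theorems and Corollaries

**Theorem 1 (Fast Coverage).** *Let $n,k\ge2$.*

*(a) The sample complexity of sure coverage satisfies*
$$\frac{nk}2<M_-(n,k,0)\le\Big\lceil n\big(\sqrt{k/2}+\sqrt{\ln(8k)}+17\big)^2\Big\rceil.$$

*(b) For $0<\delta\le1/2$,*
$$M_-(n,k,\delta)\le\Big\lceil n\big(\sqrt{\Lambda_k(\delta/(4k))}+17\big)^2\Big\rceil.$$

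The lower bound in (a) is due to BGP. Thus $M_-(n,k,0)\sim nk/2$ as $k\to\infty$, uniformly in $n$. The constraints defining a sampler are linear and rational, so its probabilities can be taken rational. This gives orthogonal arrays of strength $k$ on $n$ symbols, with repeated rows allowed, in which every row contains every symbol and the number of columns is asymptotically minimal.

In the next two theorems, $n,k\to\infty$ at arbitrary relative rates, and $\delta$ may vary within $(0,\delta_0]$ for a fixed $\delta_0<1$. Write $L=\ln(n/\delta)$.

**Theorem 2 (Sample Complexity of the Best Sampler).** *Let $\lambda_-=\min\{k/2,\,L,\,\Lambda_k(\delta)\}$. Then*
$$(3/4-o(1))\,n\lambda_-\le M_-(n,k,\delta)\le(1+o(1))\,n\lambda_-.$$
*Moreover, $M_-(n,k,\delta)\sim n\lambda_-$ under any one of the conditions*
$$\ln(1/\delta)=o(k),\qquad\delta\le(2/e)^{k/2},\qquad k\le\ln n,\qquad k\ge4\ln n.$$
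*In particular, for every fixed $\delta\in(0,1)$,*
$$M_-(n,k,\delta)\sim n\min\{k/4,\ \ln n\}.$$

For example, let $k\le\ln n$ and $M\sim xnk$. For $1/4<x<1/2$, the least possible failure probability is $\exp(-kI(x,1/4)+o(k))$. For $x>1/2$ it is eventually zero, although the exponent stays bounded as $x\uparrow1/2$.

**Theorem 3 (Sample Complexity of the Worst Sampler).** *Let $\ell=\min\{\lfloor k/2\rfloor,L\}$. Then*
$$M_+(n,k,\delta)\sim n\,\ell\,e^{L/\ell-1}.$$

Hence $(1+o(1))\,n\ln(n/\delta)$ samples suffice for every $k$-sampler exactly when $k\ge(2-o(1))\ln(n/\delta)$.

**Corollary 1 (Phase Diagram).** *Suppose $k/\ln n\to\kappa\in(0,\infty)$ and $M/(n\ln n)\to\alpha$. Put*
$$\alpha_-=\min\{\kappa/4,1\},\qquad\alpha_+=\begin{cases}\frac\kappa2e^{2/\kappa-1},&\kappa\le2,\\1,&\kappa\ge2.\end{cases}$$

1. *If $\alpha<\alpha_-$, the coverage probability tends to $0$ for all $k$-samplers.*
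2. *If $\alpha>\alpha_+$, it tends to $1$ for all $k$-samplers.*
3. *If $\alpha_-<\alpha<\alpha_+$, every number in $[0,1]$ occurs as its limit.*

*The third region is empty exactly when $\kappa\ge4$.*

**Corollary 2 (Threshold for the Variance Estimate).** *Let $M=\lceil n\ln n\rceil$ and $k/\ln n\to\kappa\in(2,\infty)$. Then $\mathbb EZ\to1$ for all $k$-samplers. If $\kappa>4$, all of them satisfy $\operatorname{Var}Z\le1+o(1)$. If $\kappa<4$, some satisfy $\operatorname{Var}Z\ge n^{I(1,\kappa/4)-o(1)}$.*

For $2<\kappa<4$, the sample bound of Lyu (2025) therefore remains valid at fixed $\delta$, while the variance estimate used to prove it can fail by a power of $n$.

## 4 Numerical Studies

The following tables evaluate the limiting formulas; they are not simulations. The first gives the two boundaries of Corollary 1, in units of $n\ln n$.

| $\kappa$ | 0.5 | 1 | 1.5 | 2 | 3 | $\ge4$ |
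|---|---|---|---|---|---|---|
| Best sampler, $\alpha_-$ | 0.125 | 0.25 | 0.375 | 0.5 | 0.75 | 1 |
| Worst sampler, $\alpha_+$ | 5.02 | 1.36 | 1.05 | 1 | 1 | 1 |

The second gives the optimal failure exponent when $k\le\ln n$.

| $M/(nk)$ | 0.25 | 0.30 | 0.40 | $\uparrow0.5$ | $>0.5$ |
|---|---|---|---|---|---|
| $-k^{-1}\ln\Pr(Z\ge1)$ | 0 | 0.0044 | 0.0325 | 0.0767 | $\infty$ |

We have not optimized the lower-order terms in Theorem 1, and they dominate for moderate $k$.

## 5 Broader Impact

Theorem 3 specifies how much independence a generator needs for the usual coverage guarantee to hold. Theorem 1 shows that correct low-order statistics, even together with a correct value of $\mathbb EZ$, can be misleading about the probability of coverage. The sampler in part (b) makes failures rare by concentrating the uncovered subcubes in the same runs. This matters when the cost of a failure grows with the uncovered volume.

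## 6 Conclusion and Future Work

On a fine grid, $k$-wise independence costs about $k/4$ points per subcube for likely coverage and $k/2$ for sure coverage. The coupon-collector threshold becomes universal at $k\sim4\ln n$.

Two questions remain. We have not determined the leading constant of $M_-$ throughout the range where $\ln n<k<4\ln n$ and $\delta$ is polynomially small in $n$. Also, our samplers are obtained by duality, and explicit versions with short seeds would be useful.

## A Appendix: Proof of Theorem 1

A subscript $0$ denotes full independence. A real function has *degree at most $t$* if it is a linear combination of functions that each depend on at most $t$ coordinates. A law is $k$-wise independent with the prescribed marginals exactly when $\mathbb Ef=\mathbb E_0f$ for all $f$ of degree at most $k$.

For Bernoulli$(p)$ bits $B_j$, write
$$\rho=\frac p{1-p},\qquad\chi_j=\frac{B_j-p}{1-p}\in\{1,-\rho\}.$$
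Each $\chi_j$ has mean $0$ and variance $\rho$.

By BGP's Theorem 27, if $M$ bits are $k$-wise independent with mean $p\le1/2$ and are never all zero, then $M>k/(2p)$. Taking $B_j=\mathbf 1\{X_j=1\}$ gives the lower bound in (a). The constructions use three lemmas.

**Lemma 1.** *On a finite product probability space, suppose that an event $A$ satisfies $\mathbb E_0[|f|\mathbf 1_A]\le\beta\,\mathbb E_0|f|$ for all $f$ of degree at most $t$, where $\beta\le1/2$. Then there is a function $h$ such that*
$$h=1\text{ on }A,\qquad|h|\le\frac\beta{1-\beta}\text{ off }A,\qquad\mathbb E_0[hf]=0\text{ for all such }f.$$
*In particular, $1-h$ is the density of a law that avoids $A$ and preserves all marginals on at most $t$ coordinates.*

*Proof.* The hypothesis gives $\mathbb E_0[|f|\mathbf 1_A]\le\frac\beta{1-\beta}\mathbb E_0[|f|\mathbf 1_{A^c}]$. Hence $f|_{A^c}\mapsto-\mathbb E_0[f\mathbf 1_A]$ is a well-defined functional of norm at most $\beta/(1-\beta)$ on a subspace of $L^1(A^c)$. By Hahn–Banach, it is represented by a function $h$ on $A^c$ with this bound. Set $h=1$ on $A$. ∎

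**Lemma 2.** *Let $B_1,\dots,B_m$ be independent Bernoulli$(p)$ bits with $0<p\le1/2$. If $f$ has degree at most $t$ and $0<v\le1$, then*
$$|f(\mathbf 0)|\le v^{-t/2}(1+\rho v)^m\,\mathbb E_0|f|.\tag{3}$$
*Consequently, for $m\ge\mu a$ independent uniform labels in a set of $a\ge2$ subcubes, every $f$ of degree at most $t$ satisfies*
$$\mathbb E_0\big[|f|\,\mathbf 1\{\text{some subcube is empty}\}\big]\le a\,e^{-I(\mu,t/2)}\,\mathbb E_0|f|.\tag{4}$$

*Proof.* We may assume that $t$ is an integer and $v<1$. For complex $b$ with $0<|b|<1$, put
$$g_j(b)=\frac{1+v\chi_j/b}{1+b\chi_j}=\frac{1-v\chi_j^2}{1+b\chi_j}+\frac{v\chi_j}b.$$
Since $|\chi_j|\le1$ and $\mathbb E_0\chi_j=0$, the function $\mathbb E_0g_j(b)$ extends holomorphically to the unit disc. If $f$ depends on at most $t$ coordinates, then $\mathbb E_0[f\prod_jg_j(b)]$ therefore has a pole of order at most $t$ at zero. By linearity,
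$$\Psi(b)=b^t\,\mathbb E_0\Big[f\prod_{j=1}^mg_j(b)\Big]$$
is holomorphic in the disc for every $f$ of degree at most $t$.

On the circle $|b|=\sqrt v$ we have $v/b=\bar b$. Thus $|g_j(b)|=1$ and $|\Psi(b)|\le v^{t/2}\mathbb E_0|f|$ there. At $b=-v$, the factor $g_j$ vanishes if $B_j=1$ and equals $(1+\rho)/(1+\rho v)$ otherwise. Since $(1-p)(1+\rho)=1$,
$$|\Psi(-v)|=v^t(1+\rho v)^{-m}|f(\mathbf 0)|.$$
The maximum principle gives (3).

For (4), fix a subcube $i$ and take $p=1/a$. Set $X_j=i$ if $B_j=1$, and $X_j=X_j'$ otherwise, where the $X_j'$ are independent and uniform on the other subcubes. Given $X'$, the function $f$ has degree at most $t$ in $B$. Multiplying (3) by $(1-p)^m$ and averaging over $X'$ gives
$$\mathbb E_0[|f|Y_i]\le v^{-t/2}(1-p+pv)^m\,\mathbb E_0|f|\le v^{-t/2}e^{-\mu(1-v)}\,\mathbb E_0|f|.$$
Optimize $v$ using (1), and sum over $i$. ∎

Applied to the whole grid, (4) loses a factor $n$. The next lemma reduces the problem to blocks whose size is bounded independently of $n$.

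**Lemma 3.** *Let $M\ge n(\sqrt\mu+17)^2$. There are a partition of $[n]$ into blocks of sizes between $2$ and $4k$, and a random assignment of the $M$ samples to blocks, such that:*

1. *Any $k$ assignments are independent, and each selects block $G$ with probability $|G|/n$.*
2. *Every block $G$ surely receives at least $\mu|G|$ samples.*

*Proof.* First consider $m$ independent Bernoulli$(p)$ bits, where $1/3\le p\le2/3$. Hypercontractivity gives $\|f\|_4\le3^{3k/4}\|f\|_2$ for $f$ of degree at most $k$ (O'Donnell, 2014, Theorem 10.21). Hölder's inequality $\|f\|_2^3\le\|f\|_1\|f\|_4^2$ then gives $\|f\|_2\le3^{3k/2}\|f\|_1$.

By Hoeffding's inequality, the event $A=\{|\sum_jB_j-mp|>2\sqrt{mk}\}$ has probability at most $2e^{-8k}$. Cauchy–Schwarz yields
$$\mathbb E_0[|f|\mathbf 1_A]\le\sqrt2\,(3^{3/2}e^{-4})^k\,\mathbb E_0|f|\le\tfrac12\mathbb E_0|f|.$$
By Lemma 1, there are $k$-wise independent Bernoulli$(p)$ bits whose sum is surely within $2\sqrt{mk}$ of $mp$.

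Start with the single block $[n]$. Whenever a block has size $a>4k$, split it into parts of sizes $\lfloor a/2\rfloor$ and $\lceil a/2\rceil$. Route its samples with fresh bits as above, taking $p=\lfloor a/2\rfloor/a$. Given the earlier splits, any $k$ fixed samples move exactly as they would under independent routing. This proves the first property.

Suppose the parent has $x$ samples per subcube and a child has $x'$. The child has size at least $a/3$, so
$$x'\ge x-6\sqrt{xk/a},\qquad\text{and hence}\qquad\sqrt{x'}\ge\sqrt x-6\sqrt{k/a}.$$
Going upward from a final block, the sizes of the split blocks exceed $4k$ and grow by a factor of at least $3/2$. The total loss in $\sqrt x$ is therefore at most $3\sum_{j\ge0}(2/3)^{j/2}<17$. This proves the second property. ∎

In both constructions we apply Lemma 3 and condition on the assignment. It then suffices to choose the labels $k$-wise independently, each uniform in its assigned block. Densities below are relative to the fully independent choice within blocks. Let $A_G$ be the event that block $G$ has an empty subcube.

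**Proof of (a).** Take $\sqrt\mu=\sqrt{k/2}+\sqrt{\ln(8k)}$. By (2), $4k\,e^{-I(\mu,k/2)}\le1/2$. Inequality (4) and Lemma 1, with $t=k$, give a $k$-wise independent law in each block that avoids $A_G$. Use these laws independently across blocks. ∎

**Proof of (b).** Take $\mu=\Lambda_k(\delta/(4k))$, so that $4k\,e^{-I(\mu,k/4)}=\delta$. Apply (4) and Lemma 1 with $t=k/2$ and $\beta=\delta$. For each block we obtain a function $h_G$ of its labels. It equals $1$ on $A_G$, lies in $[-\delta/(1-\delta),1]$, and is orthogonal to all functions of degree at most $k/2$.

Draw one random variable, shared by all blocks:
$$\theta=\begin{cases}-1&\text{with probability }1-\delta,\\(1-\delta)/\delta&\text{with probability }\delta.\end{cases}$$
For either value, $1+\theta h_G$ is a probability density. Given $\theta$, use these densities independently across blocks. When $\theta=-1$, every $A_G$ is avoided, so $\Pr(Z\ge1)\le\delta$.

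Since $\mathbb E\theta=0$, the density of the mixture is
$$\mathbb E_\theta\prod_G(1+\theta h_G)=1+\sum_{|\mathcal S|\ge2}\mathbb E[\theta^{|\mathcal S|}]\prod_{G\in\mathcal S}h_G,$$
where $\mathcal S$ ranges over sets of blocks. Let $f$ depend on at most $k$ samples. Each $\mathcal S$ in the sum contains a block holding at most $k/2$ of these samples. Integrating over that block first gives $\mathbb E_0[f\prod_{G\in\mathcal S}h_G]=0$. The mixture is therefore $k$-wise independent. ∎

## B Appendix: Proof of Theorem 2

**Upper bound.** For independent samples, the union bound gives $M_-\le\lceil nL\rceil$. Theorem 1(a) gives $M_-\le(1+o(1))nk/2$. Finally, (2) implies $\Lambda_k(\delta/(8k))\sim\Lambda_k(\delta)$. Theorem 1(b), applied with $\delta/2$, therefore gives $M_-\le(1+o(1))n\Lambda_k(\delta)$.

The lower bounds use a standard polynomial kernel. For $M$ Bernoulli$(p)$ bits and an integer $\ell\ge0$, put
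$$N=\sum_jB_j,\qquad q=(1-p)^M,\qquad w_\ell=\Pr\nolimits_0(N=\ell),\qquad\Phi_\ell=\Pr\nolimits_0(N\le\ell),$$
$$K=\sum_{J\subseteq[M],\,|J|\le\ell}\ \prod_{j\in J}(-\chi_j),\qquad S=\sum_{j\le\ell}\binom Mj\rho^j=\frac{\Phi_\ell}q.$$
Then $K=S$ on $\{N=0\}$, and orthogonality gives $\mathbb E_0K^2=S$.

**Lemma 4.** *If the bits are $k$-wise independent, then*
$$\Pr(N=0)\le\frac q{\Phi_\ell}\quad\text{if }2\ell\le k,\qquad\Pr(N=0)\ge q\,\frac{\Phi_\ell-Mp\,w_\ell}{\Phi_\ell^2}\quad\text{if }2\ell+1\le k.$$

*Proof.* Take expectations in
$$(1-N)K^2\le S^2\mathbf 1\{N=0\}\le K^2.$$
To evaluate the left side, note that when $B_1=1$ the terms of $K$ cancel in pairs, except those with $|J|=\ell$ and $1\notin J$. Hence
$$\mathbb E_0[NK^2]=Mp\binom{M-1}\ell\rho^\ell\le Mp\,w_\ell/q.\qquad∎$$

We also use the following estimate. If $p\to0$, and $\nu=Mp$ and $\ell$ are both of order $k$, then
$$\Pr(\operatorname{Bin}(M,p)\le\ell)\ge e^{-I(\nu,\ell)-o(k)}.\tag{5}$$
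Indeed, the term $j=\lfloor\min\{\nu,\ell\}\rfloor$ is at least $(\nu(1-p))^j(1-p)^M/j!$, and Stirling's formula applies.

**Setup for the lower bound.** Define
$$\tilde\lambda=\min\{k/2,\ L,\ \Lambda_k(\sqrt\delta)\}\le\lambda_-.$$
Let $\lambda_0=\lambda_-$ if $k\le\ln n$, and $\lambda_0=\tilde\lambda$ otherwise. We first prove that $M_-\ge(1-o(1))n\lambda_0$. By passing to subsequences, we may assume that the same case holds throughout in each distinction below.

Fix $0<\varepsilon\le1/4$, and take
$$M=\lfloor n\lambda_0/(1+\varepsilon)^2\rfloor,\qquad\lambda=M/n\to\infty,\qquad q=(1-1/n)^M.$$
Let $F=\Pr(Z\ge1)$ under an arbitrary $k$-sampler. It suffices to show that eventually $F>\delta$.

**Step 1: the first two moments of $Z$.** Apply Lemma 4 with $p=1/n$ and $\ell=\lfloor(k-1)/2\rfloor$. Eventually $\ell\ge(1+\varepsilon)\lambda$, so Chernoff's bound gives $\Phi_\ell\to1$ and $\lambda w_\ell\to0$. Thus
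$$\mathbb EZ\ge(1-o(1))\,nq.\tag{6}$$
Also, eventually $q\ge e^{-(1+\varepsilon)\lambda}\ge(\delta/n)^{1/(1+\varepsilon)}$, so $\delta/(nq)\to0$.

Next apply the upper bound of Lemma 4 to the union of two subcubes. For $i\ne i'$,
$$\mathbb E[Y_iY_{i'}]\le\frac{(1-2/n)^M}{\Phi'}\le\frac{q^2}{\Phi'},\qquad\Phi'=\Pr(\operatorname{Bin}(M,2/n)\le k/2).\tag{7}$$
Since $F\ge(\mathbb EZ)^2/\mathbb EZ^2$, we obtain
$$\frac\delta F\le o(1)+(1+o(1))\frac\delta{\Phi'}.\tag{8}$$

If $(1+\varepsilon)\lambda\le k/4$, then $\Phi'\to1$, and (8) gives $\delta/F\le\delta_0+o(1)<1$.

We may therefore assume $(1+\varepsilon)\lambda>k/4$, so that $k/5\le\lambda\le k/2$. Applying (2) with $\mu=(1+\varepsilon)\lambda$ gives
$$I(\lambda,k/4)\le I(\lambda_0,k/4)-c_\varepsilon k/4.\tag{9}$$
If $k>\ln n$, then $I(\lambda_0,k/4)\le\frac12\ln(1/\delta)$. By (5) and (9),
$$\Phi'\ge e^{-2I(\lambda,k/4)-o(k)}\ge\delta\,e^{c_\varepsilon k/2-o(k)}.$$
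Again (8) gives $F>\delta$.

**Step 2: a polynomial majorant when $k\le\ln n$.** Now take $p=1/n$ and $\ell=\lfloor k/4\rfloor$. Let $K_i$ be the kernel $K$ for the bits $\mathbf 1\{X_j=i\}$, and set
$$U=\sum_{i=1}^nK_i^2\ge S^2Z.$$
Since $U$ has degree at most $k/2$, its mean and variance are the same as under full independence. In particular, $\mathbb EU=nS$.

Expand $K_i^2=\sum_Jc_J\prod_{j\in J}\chi_j^{(i)}$, where the coefficients do not depend on $i$. For $i\ne i'$ we have $\mathbb E_0[\chi_j^{(i)}\chi_j^{(i')}]=-\rho^2$, with $\rho=1/(n-1)$. Therefore
$$\operatorname{Cov}_0(K_i^2,K_{i'}^2)=\sum_{J\ne\emptyset}c_J^2(-\rho^2)^{|J|}\le\rho\operatorname{Var}_0(K_1^2).$$
Summing over pairs gives
$$\operatorname{Var}U\le2n\,\mathbb E_0K^4.\tag{10}$$

To bound the fourth moment, note that $K$ is the coefficient of $z^\ell$ in $(1-z)^{-1}\prod_j(1-z\chi_j)$. We have $\mathbb E_0\chi_j=0$, and $\mathbb E_0|\chi_j|^r\le\rho$ for $r\ge2$. For $|z|=1/3$ and $n\ge6$, it follows that
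$$\mathbb E_0|1-z\chi_j|^4\le1+\Big(\frac69+\frac4{27}+\frac1{81}\Big)\rho\le1+\frac1n.$$
Cauchy's formula and Minkowski's inequality give
$$\mathbb E_0K^4\le(3/2)^4\,3^{4\ell}e^\lambda\le6\cdot3^ke^\lambda.$$

We compare this with $nqS^3=n\Phi_\ell^3q^{-2}$. Using $n\ge e^k$, $q\le e^{-\lambda}$ and (5),
$$\ln\frac{nqS^3}{\mathbb E_0K^4}\ge k(1-\ln3)+\lambda-3I(\lambda,k/4)-o(k).$$
The concave function $\lambda\mapsto\lambda-3I(\lambda,k/4)$ is at least $k/5$ at both endpoints of $[k/5,k/2]$, and hence throughout. Since $\ln3<6/5$, eventually $\mathbb E_0K^4\le nqS^3$.

Combining this with (6), (10) and Cauchy–Schwarz,
$$\tfrac12nqS^2\le S^2\,\mathbb EZ\le\mathbb E[U\mathbf 1\{Z\ge1\}]\le FnS+\sqrt{2Fn^2qS^3}.$$
Dividing by $nS$ gives $\Phi_\ell/2\le F+\sqrt{2F\Phi_\ell}$, which forces $F\ge\Phi_\ell/32$. In the present case $I(\lambda_0,k/4)\le\ln(1/\delta)$, so (5) and (9) give $\Phi_\ell/\delta\to\infty$. Hence $F>\delta$. This completes the proof that $M_-\ge(1-o(1))n\lambda_0$.

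**Step 3: comparison of $\tilde\lambda$ with $\lambda_-$.** Write $\Lambda_k(\sqrt\delta)=uk/4$, so that $u\ge1$ and
$$\ln(1/\delta)=\tfrac k2(u-1-\ln u).$$
The condition $u\ge2$ is equivalent to $\delta\le(2/e)^{k/2}$, and it implies $\tilde\lambda=\lambda_-$.

Suppose $u<2$. Convexity of $I$ gives $\Lambda_k(\delta)\le(2u-1)k/4$. Consequently,
$$\frac{\lambda_-}{\tilde\lambda}\le\frac{\min\{2,\,2u-1\}}u\le\frac43.$$
If $\ln(1/\delta)=o(k)$, then $u\to1$ and the ratio tends to $1$. If $k\ge4\ln n$, then
$$L\le\tfrac k4(2u-1-2\ln u)\le uk/4,$$
because $u-1\le2\ln u$ on $[1,2]$. In that case $\tilde\lambda=\lambda_-$.

Finally, for fixed $\delta$ we have $\Lambda_k(\delta)\sim k/4$ and $L\sim\ln n$. ∎

## C Appendix: Proofs of Theorem 3 and the Corollaries

**Proof of Theorem 3.** Put $r=\lfloor k/2\rfloor$, $\ell=\min\{r,L\}$ and $\lambda_+=\ell e^{L/\ell-1}$.

For the upper bound, let $j=\lfloor\ell\rfloor$. Lemma 4 and the union bound give
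$$\Pr(Z\ge1)\le\frac n{\binom Mjn^{-j}}\le n\,j!\Big(\frac n{M-j}\Big)^j.$$
This is at most $\delta$ once $M\ge j+n(j!)^{1/j}e^{L/j}$. Either $j=\ell$, or $\ell=L$ and $j\sim L$. In both cases the last expression is $(1+o(1))n\lambda_+$.

For the lower bound, let $0<p\le1/2$ and $0<v\le1$, and put $\gamma=v^r(1+\rho v)^{-M}$. We claim that there are $k$-wise independent Bernoulli$(p)$ bits $B_1,\dots,B_M$ with
$$\Pr(B=\mathbf 0)\ge\gamma/2.\tag{11}$$
For even $k$, inequality (3) and Hahn–Banach give a function $g$ with $|g|\le1$ and $\mathbb E_0[gf]=\gamma f(\mathbf 0)$ for all $f$ of degree at most $k$. Take the measure with density $1-g$ and add an atom of mass $\gamma$ at $\mathbf 0$. For odd $k$, the maximal value of $\Pr(B=\mathbf 0)$ for $(M,k)$ is $1-p$ times its value for $(M-1,k-1)$. This identity is due to BGP; see Peled, Yadin and Yehudayoff (2011, equation (1.1)). The claim follows.

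Fix $0<\varepsilon<1$, and take $M=\lfloor(1-\varepsilon)^2n\lambda_+\rfloor$ and $v=e^{1-L/\ell}$. Then $v^r=e^{\ell-L}$. Choose independent vectors $B^{(1)},\dots,B^{(n-1)}$ as in (11), with $p_i=1/(n-i+1)$, and let $B^{(n)}$ be all ones. The labels
$$X_j=\min\{i:B_j^{(i)}=1\}$$
form a $k$-sampler, and subcube $i$ is empty whenever $B^{(i)}=\mathbf 0$.

For $i\le\varepsilon n$ we have $\rho_i=1/(n-i)$ and $M\rho_iv\le(1-\varepsilon)\ell$. Thus $\Pr(B^{(i)}=\mathbf 0)\ge\delta e^{\varepsilon\ell}/(2n)$. By independence,
$$\Pr(Z\ge1)\ge1-\exp\Big(-\frac{\lfloor\varepsilon n\rfloor}{2n}\,\delta e^{\varepsilon\ell}\Big).$$
This eventually exceeds $\delta$, since $\ell\to\infty$ and $-\ln(1-\delta)\le\delta/(1-\delta_0)$. ∎

**Proof of Corollary 1.** For every fixed $\delta\in(0,1)$, Theorems 2 and 3 give $M_\pm(n,k,\delta)\sim\alpha_\pm n\ln n$. Letting $\delta$ approach $0$ or $1$ proves the first two assertions. It also shows that both $0$ and $1$ occur as limits in the third region. Mixtures of $k$-samplers are $k$-samplers, so every intermediate limit occurs. ∎

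**Proof of Corollary 2.** Here $nq\to1$. Since $\kappa>2$, Lemma 4 with $\ell=\lfloor(k-1)/2\rfloor$ and Chernoff's bound give $\mathbb EZ\to1$. If $\kappa>4$, then $\Phi'\to1$ in (7). Hence $\mathbb E[Z(Z-1)]\le1+o(1)$ and $\operatorname{Var}Z\le1+o(1)$.

If $\kappa<4$, fix $0<c<I(1,\kappa/4)$. Then $\Lambda_k(n^{-c}/(4k))/\ln n$ has a limit below $1$. For large $n$, Theorem 1(b) therefore gives a $k$-sampler of length $M$ with $\Pr(Z\ge1)\le n^{-c}$. For this sampler,
$$\mathbb EZ^2\ge\frac{(\mathbb EZ)^2}{\Pr(Z\ge1)}\ge(1-o(1))\,n^c.$$
Let $c$ increase to $I(1,\kappa/4)$. ∎
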